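# A Short Analysis of Angular Search for Slack Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantees for angular search, the method of Choi, Meshi and Srebro for finding the most violated label in a slack-rescaled structural SVM. The original analysis uses five lemmas about lines, hyperbolas and angles in the plane. We replace them with one identity and follow a single branch of the search. The argument applies to the same algorithm and yields exactness, the anytime bound and the running time. It also lowers the number of oracle calls for relative error $\epsilon$ from order $1/\epsilon$ to order $1/\sqrt\epsilon$, which is optimal for deterministic searches with this oracle.

## 1 Introduction

Training a structural SVM [9] requires repeatedly finding the label that most violates the margin constraints. Under margin rescaling this means maximizing the sum of a score term and an error term. Under slack rescaling it means maximizing their product, which is usually harder because a product does not decompose over the parts of a label.

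Sarawagi and Gupta [8] approach the product through a sequence of weighted sums, without a guarantee of exactness. Exact message passing methods exist for models with suitable structure [1]. For general models, Choi, Meshi and Srebro [4] introduced *angular search*, which maximizes weighted sums under two linear constraints. Their main result is that this search is exact and is nearly optimal after a few queries [4, Theorems 2, 4 and 5]. The proof first confines the optimum between a line and a hyperbola. Four further lemmas show that the angles are nested, that trimming them is safe, that their "capacity" decays, and that capacity controls the error. The search tree is then counted level by level. Choi's thesis [3] takes its chapter on angular search from that paper, and we know of no other proof.

In this paper we observe that the safety of trimming and the error bound are two consequences of the same one-line inequality. No regions of the plane have to be compared, and nothing has to be maximized along a chord. A quantity that never increases along a branch replaces the count of levels. The proof uses no result from [4] or elsewhere. One constant in [4] is misprinted, and we prove the corrected statement (see Appendix B).

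Several ingredients are not new. The algorithm and the count of $2M+1$ queries come from [4], and the error function $\frac14(a+1/a)^2$ used there is our $\cosh^2$ in another variable. Hyperbolic coordinates are classical, and logarithmic subdivision is standard in multicriteria approximation [5]. Our indexing of the queue is the familiar numbering of a binary heap. Quadratic convergence of bisection is known for the sandwich approximation of convex functions [2, 7], and approximation schemes for products of linear functions appear in [6].

## 2 Problem Formulation

In this section we fix the notation, following [4]. For a training example with true label $y_i$, score $f$ and error $L\ge0$, let
$$h(y)=1+f(y)-f(y_i),\qquad g(y)=L(y,y_i).$$
The task is to find a maximizer $y^*$ of
$$\Phi(y)=h(y)\,g(y)$$
over a set $\mathcal Y$ of $M$ labels. Since $\Phi(y_i)=0$, only the labels in $\mathcal Y^+=\{y: h(y)>0,\ g(y)>0\}$ can improve on $y_i$. We assume that $\mathcal Y^+\neq\emptyset$. Otherwise the search below correctly returns $y_i$ after one query.

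The *slope* of $y\in\mathcal Y^+$ is $\partial(y)=g(y)/h(y)$. The *constrained $\lambda$-oracle* receives a weight $\lambda>0$ and an interval of slopes with endpoints $\beta<\alpha$. Among the labels of $\mathcal Y^+$ with slope in that interval, it returns a maximizer of
$$\mathcal L_\lambda(y)=h(y)+\lambda g(y).$$
It returns $\emptyset$ if there is no such label, and it may break ties arbitrarily. We write $\hat H=\max_y h(y)$ and $\hat G=\max_y g(y)$. All logarithms are natural.

## 3 Algorithm

In this section we describe what one query reveals, and then state the search and its guarantees.

### 3.1 Geometrical interpretation of a query

Place each $y\in\mathcal Y^+$ on the real line at $\theta(y)=\log\partial(y)$. A *query* $(c,I)$ is an oracle call with weight $\lambda=e^{-c}$ and constraint $\theta(y)\in I$. Substituting $h=\sqrt\Phi\,e^{-\theta/2}$ and $g=\sqrt\Phi\,e^{\theta/2}$ gives
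$$\mathcal L_\lambda(y)=2\sqrt{\lambda\,\Phi(y)}\;\cosh\frac{\theta(y)-c}{2}.\tag{1}$$
Thus the oracle maximizes $\Phi$ with a bonus for distance from $c$. A better label can lose only by being closer to $c$, and it can be better only by the bonus.

**Lemma 1.** *Let $y$ be the answer to the query $(c,I)$, and let $d=|\theta(y)-c|$. If $\theta(y^*)\in I$ and $y$ is not optimal, then*
$$|\theta(y^*)-c|<d\qquad\text{and}\qquad \frac{\Phi(y^*)}{\Phi(y)}\le\cosh^2\frac d2 .$$

*Proof.* Let $d^*=|\theta(y^*)-c|$. Since $\mathcal L_\lambda(y^*)\le\mathcal L_\lambda(y)$, identity (1) gives
$$1<\frac{\Phi(y^*)}{\Phi(y)}\le\frac{\cosh^2(d/2)}{\cosh^2(d^*/2)}.$$
Both claims follow, because $\cosh$ is increasing and at least $1$ on $[0,\infty)$. ∎

### 3.2 Angular search with the constrained $\lambda$-oracle

In the coordinate $\theta$, Algorithm 2 of [4] reads as follows. Appendix B checks the correspondence.

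> **Angular search.** Set $\hat y=y_i$. Start a first-in first-out queue with one interval $I_1$. By default $I_1=\mathbb R$. If slope bounds $0<\beta_0<\alpha_0<\infty$ are given, then $I_1=(\log\beta_0,\log\alpha_0]$.
>
> For $t=1,2,\dots$, while the queue is not empty:
>
> 1. Remove the first interval $I_t$ and let $c_t$ be its midpoint. If $I_t=\mathbb R$, take $c_t=-\log\lambda_0$, where $\lambda_0>0$ is an input.
> 2. Let $y_t$ be the answer to $(c_t,I_t)$. If $y_t=\emptyset$, go to the next iteration.
> 3. If $\Phi(y_t)>\Phi(\hat y)$, set $\hat y=y_t$.
> 4. Let $d_t=|\theta(y_t)-c_t|$. If $d_t>0$, append $(c_t,\,c_t+d_t)$ and $(c_t-d_t,\,c_t]$ to the queue.
>
> Return $\hat y$.

Let $\hat y^t$ be the value of $\hat y$ after $t$ iterations, or its final value if the search has already stopped. The first two theorems assume $\theta(y^*)\in I_1$, which is automatic for the default start. All three are proved in Appendix A.

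**Theorem 1** (cf. [4, Theorem 2]). *Angular search stops after at most $2M+1$ iterations and returns an optimal label.*

Since $M$ is typically exponential, it matters more what happens when the search is interrupted. Let
$$v_1=e^{d_1}=\max\Big\{\lambda_1\partial(y_1),\ \frac1{\lambda_1\partial(y_1)}\Big\},$$
where $\lambda_1=e^{-c_1}$ is the weight of the first query. For the default start, $\lambda_1=\lambda_0$.

**Theorem 2** (cf. [4, Theorem 4]). *For every $t\ge1$,*
$$\frac{\Phi(y^*)}{\Phi(\hat y^t)}\ \le\ \cosh^2\Big(\frac{2\log v_1}{t+2}\Big)\ \le\ v_1^{4/(t+1)}.$$

A lower bound on the optimum limits $v_1$, and so gives a running time independent of $M$.

**Theorem 3** (cf. [4, Theorem 5]). *Suppose that $\Phi(y^*)>\phi>0$, and let $D=\log(\hat G\hat H/\phi)$. Start angular search with $\alpha_0=\hat G^2/\phi$ and $\beta_0=\phi/\hat H^2$. For every $\epsilon>0$, it finds a label with $\Phi(y)\ge(1-\epsilon)\Phi(y^*)$ within*
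$$T=\max\{1,\lfloor 2D/\sqrt\epsilon\rfloor\}$$
*queries and $O(T)$ operations. For every $\delta>0$, it finds a label with $\Phi(y)\ge\Phi(y^*)-\delta$ within the same bounds taken at $\epsilon=\delta/\Phi(y^*)$.*

The bounds in [4] are $4D/\epsilon$ and $4D\,\Phi(y^*)/\delta$, with at least one query understood. Both follow, since $2/\sqrt\epsilon\le4/\epsilon$ in the only nontrivial range, $\epsilon<1$. Theorems 2 and 3 also hold for infinite label sets, provided the maxima involved are attained.

### 3.3 Limitation of the constrained $\lambda$-oracle

Neither query bound can be improved by more than a constant factor. The two results below are not needed for Theorems 1–3, and are proved in Appendix C. As in the lower bounds of [4], an instance is a finite set of points $(h,g)$ in the positive quadrant.

**Theorem 4** (cf. [4, Theorem 3]). *Let a deterministic algorithm be allowed, in each query, to maximize $\mathcal L_\lambda$ over the labels in an arbitrary set $A\subseteq\mathbb R^2$. For every $M\ge1$ there is an instance with $M$ labels on which none of the first $M-1$ answers is optimal.*

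**Theorem 5.** *Let $a>0$, let $0<\epsilon<\tanh^2a$, and let $N\ge1$ be an integer. For every deterministic algorithm using the constrained $\lambda$-oracle there is an instance with $\Phi(y^*)>\phi=1$ and $\hat H=\hat G=e^{Na}$ on which none of the first $N-1$ answers satisfies $\Phi(y)\ge(1-\epsilon)\Phi(y^*)$.*

Here $N=D/(2a)$, and we may take $a=(1+o(1))\sqrt\epsilon$ as $\epsilon\to0$. Theorem 3 is therefore optimal to within a factor $4+o(1)$.

## 4 Summary

A weighted sum of $h$ and $g$ is proportional to the square root of their product, times a factor that grows with the distance in log-slope from the center of the query. This fact explains both why angular search never discards a better label and why it converges. It recovers the guarantees of Choi, Meshi and Srebro, and shows that their algorithm already attains the best order of convergence available to a deterministic search with its oracle.

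## Appendix A. Angular search

Number the intervals in the order in which they enter the queue, so that iteration $m$ queries $I_m$. The intervals appended in that iteration are the *children* of $I_m$. They partition $(c_m-d_m,\,c_m+d_m)$, which omits $\theta(y_m)$. They lie inside $I_m$, because $d_m$ is at most half the length of $I_m$.

Fix $t\ge1$, and let $j\le t$ be the last iteration with $\theta(y^*)\in I_j$. If $\hat y^t$ is not optimal, then neither is $y_j$, and Lemma 1 puts $\theta(y^*)$ in a child of $I_j$. By the choice of $j$, that child has not been queried yet. Together with the second claim of the lemma, this shows that either $\hat y^t$ is optimal or
$$\text{a child of $I_j$ is still in the queue,}\quad\text{and}\quad\frac{\Phi(y^*)}{\Phi(\hat y^t)}\le\cosh^2\frac{d_j}2.\tag{2}$$

**Proof of Theorem 1.** Each iteration keeps the queued intervals pairwise disjoint and free of the positions of all labels returned so far. Hence no label is returned twice, and at most $1+2M$ intervals ever enter the queue. Once the queue is empty, (2) is impossible, so $\hat y$ is optimal. ∎

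**Proof of Theorem 2.** At most $2m+1$ intervals have entered the queue by the end of iteration $m$. So a child $I_n$ of $I_m$ satisfies
$$n+1\le2(m+1).\tag{3}$$
This child has length $d_m$, so $d_n\le d_m/2$ if it yields a label. Multiplying gives $(n+1)d_n\le(m+1)d_m$. Along the branch from $I_1$ to $I_j$ we obtain
$$(j+1)\,d_j\le2d_1.$$

If $\hat y^t$ is optimal, the first inequality of the theorem is trivial. Otherwise the waiting child in (2) has index at least $t+1$, so (3) gives $t+2\le2(j+1)$. Thus $d_j\le4d_1/(t+2)$, and (2) gives the first inequality. The second follows from $\cosh x\le e^x$ for $x\ge0$. ∎

**Proof of Theorem 3.** Since $\partial=\Phi/h^2=g^2/\Phi$, we have $\beta_0<\partial(y^*)<\alpha_0$, so $\theta(y^*)\in I_1$. The interval $I_1$ has length $2D$, so $\log v_1=d_1\le D$. By Theorem 2 and $\cosh x\le e^{x^2/2}$,
$$\frac{\Phi(\hat y^T)}{\Phi(y^*)}\ge\exp\Big(-\frac{4D^2}{(T+2)^2}\Big)\ge e^{-\epsilon}\ge1-\epsilon .$$
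Taking $\epsilon=\delta/\Phi(y^*)$ gives the additive guarantee. With endpoints stored as slopes, an iteration costs one query, one square root and $O(1)$ arithmetic and queue operations. ∎

## Appendix B. Details of the correspondence with [4]

Algorithm 2 of [4] queries an angle $(\alpha,\beta)$ with $\lambda=1/\sqrt{\alpha\beta}$ whenever $\beta\ne0$. Then $c=-\log\lambda$ is the midpoint of $\log\beta$ and $\log\alpha$. In particular, the input $\lambda_0$ plays no role under the initialization of Theorem 3.

From an answer $z=(h,g)$ with log-slope $\theta$, that algorithm forms
$$z'=(\lambda g,\ h/\lambda),\qquad r=\big(\sqrt{\lambda hg},\ \sqrt{hg/\lambda}\big).$$
It then enqueues the two angles into which $r$ divides the angle between $z$ and $z'$. The log-slopes of $z$, $z'$ and $r$ are $\theta$, $2c-\theta$ and $c$, so this is our step 4.

Four details of the printed text need comment.

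1. **Endpoints.** The oracle in [4] is called with strict inequalities so that no label is returned twice, but the convention is not fully specified. We exclude both outer rays and assign the middle ray to exactly one child.

2. **Queue order.** The convergence proof in [4] calls the search depth first, but it relies on each level being finished before the next begins. That is the first-in first-out order used here.

3. **The case $z=z'$.** The instruction "return $y$" in this case must end only the current angle, as in step 4. If it ended the whole search, then with $\lambda_0=1$ and labels $(1,16)$, $(1,4)$, $(6,5)$ the search would stop at $(1,4)$ without seeing the optimum.

4. **The constant $v_1$.** Theorem 4 of [4] prints $\lambda_0/\partial(y_1)$ and its reciprocal, where we have $\lambda_0\,\partial(y_1)$ and its reciprocal. The printed version is false. For $\lambda_0=2$ and labels $(2,4)$, $(3,3)$, it gives $v_1=1$, although the first answer has value $8$ and the optimum is $9$. Our $v_1$ is the capacity of the angle left by the first query, which is the quantity that the proof in [4] uses.

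## Appendix C. Proofs of the limitations

**Proof of Theorem 4.** We use the shrinking-region adversary of [4], arranged so that the query sets need not be closed or convex. It maintains a finite set $Y$ and a nonempty open set $U$ with two properties:

- Every point of $U$ has larger $\Phi$ than every point of $Y$.
- All past answers are valid for $Y$ together with any finite subset of $U$.

Initially $Y$ is empty and $U$ is the open positive quadrant. Given a query $(\lambda,A)$, first delete the line $h=\lambda g$ from $U$. If $U$ still meets $A$, choose $q\in U\cap A$, add it to $Y$, and replace $U$ by
$$\{p\in U:\ \Phi(p)>\Phi(q),\ \mathcal L_\lambda(p)<\mathcal L_\lambda(q)\}.$$
This open set is nonempty, because the gradients $(g,h)$ and $(1,\lambda)$ are linearly independent at $q$.

In either case, answer with a maximizer of $\mathcal L_\lambda$ over $Y\cap A$, or with $\emptyset$ if that set is empty. Each point left in $U$ is infeasible for this query or loses to $q$, so both properties persist.

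After $M-1$ queries we have $|Y|\le M-1$. Complete $Y$ to $M$ labels with points of $U$. These points are better than every answer given. ∎

**Proof of Theorem 5.** We chain together copies of the three-label obstruction of [4, Theorem 1], in which a label hides below the chord joining two others. Since $\epsilon<\tanh^2a$, we can choose $\sigma$ with
$$(1-\epsilon)^{-1/2}<\sigma<\cosh a.$$

Run the algorithm for $N-1$ queries on the points $p_k=(e^{-ka},e^{ka})$, $|k|\le N$, all of which have $\Phi=1$. For each query that admits a label, mark the smallest and the largest feasible index. At most $2N-2$ indices are marked, so some $k$ with $|k|<N$ is unmarked.

Replace $p_k$ by $\sigma p_k$. This keeps its slope, and it keeps $\hat H=\hat G=e^{Na}$ because $\sigma<e^a$. Any of the queries that admits $p_k$ also admits both of its neighbors, and
$$\tfrac12(p_{k-1}+p_{k+1})=(\cosh a)\,p_k .$$
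So one neighbor has strictly larger $\mathcal L_\lambda$ than both $p_k$ and $\sigma p_k$. All $N-1$ answers therefore remain valid on the new instance. Every label returned has value $1<(1-\epsilon)\sigma^2=(1-\epsilon)\Phi(y^*)$. ∎
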